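# One Ambiguity Set for Many Losses: The Exact Price of Reuse in Conformal-DRO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal-DRO builds an ambiguity set that covers the unobserved law of a future instance and tunes its geometry to one loss. This paper asks how well a single valid set can serve a whole class of losses, compared with the best set for each loss. For losses in $[0,1]$ that vanish at a reference outcome, the best multiplicative factor is exactly the total sensitivity of the class. For mixtures of indicators with star number $\sigma$, the best additive regret lies between $1-1/\sigma$ and $e^{-1/\sigma}$, and both ends occur. For losses that increase with a continuously distributed score, the minimax regret is $(K/(K+1))^K$ with $K$ conformal levels, $1/e$ over all valid sets, and $0.2162\ldots$ in expectation. Explicit sets attain these constants as the sample grows. They are valid in finite samples under exchangeability and need no tuning data.

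## 1 Introduction

An uncertainty model is often built once and used many times. A demand forecast is shared by planners with different shortage costs, and a clinical model serves patients who weigh side effects differently. Distributionally robust optimization (DRO) suits this practice, since an ambiguity set that contains the true law bounds every expected loss at once.

When the unknown law is fixed, such reuse is asymptotically free. One shrinking ball around the empirical law gives consistent bounds for all losses in any class that obeys a uniform law of large numbers.

Zhang and Zhu (2026) study a different model, in which each instance has its own latent law and reveals one outcome. Their Conformal-DRO set covers the next latent law and need not shrink. They choose its levels and weights for a given cost, using a separate sample. This raises a question: *how close can one valid set come to the best loss-specific certificate, for all losses in a class simultaneously?*

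The answer comes from the laws that a set excludes. If they have probability greater than $\alpha$, then the expected loss under their average is at most the best loss-specific certificate. A proposed guarantee therefore fails only if there is a family of laws, each of which is much worse than the family's average for some loss. Conversely, any such family defeats every procedure.

We make three contributions. (*i*) We turn this observation into a necessary and sufficient criterion, which does not depend on $\alpha$. (*ii*) We evaluate the criterion through total sensitivity and the star number, and give matching sets defined by one moment constraint. (*iii*) We find the minimax $K$-level geometry in closed form, and the exact limits for all procedures, including randomized ones.

**Related Work.** The closest work is that of Zhang and Zhu (2026) and Zheng et al. (2026), who derive latent-law coverage from conformal e-values and Markov's inequality. We use their argument throughout. Zheng et al. minimize expected set size within a candidate class, and find that one level suffices for an optimal score. Under our criterion, with the fixed threshold $1/\alpha$, no finite number of levels is optimal for any score. Barber (2020) gives lower bounds for a single conditional probability. Optimal ambiguity sets for a fixed law are studied by Gupta (2019) and Van Parys et al. (2021), and loss-specific outcome sets by Wang and Dobriban (2026). We know of no earlier optimality theory for latent-law sets shared across losses.

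Several ingredients are borrowed. The single-loss benchmark is classical (Blackwell and Dubins, 1963; Meilijson and Nádas, 1979). Total sensitivity is due to Langberg and Schulman (2010). The star number and the covering bound in Lemma 3 come from active learning (Hanneke and Yang, 2015). For $\sigma=1$, our integral condition is the p-to-e calibration condition (Vovk and Wang, 2021). Our least favorable laws dilute a bad outcome with a harmless one, as in Kamenica and Gentzkow (2011). The integral that produces $1/e$ also arises in robust pricing (Bergemann and Schlag, 2008). We use score stability in the spirit of Ndiaye (2022), and random thresholds in that of Ramdas and Manole (2026).

## 2 Problem Setup

Let $\mathcal Y$ be a standard Borel space, fix $\alpha\in(0,1)$, and put $N=n+1$. Write $Qc=\int c\,dQ$.

**Assumption 1 (Exchangeability).** The latent laws $Q_1,\dots,Q_N$ are exchangeable. Given them, the outcomes $Y_i\sim Q_i$ are independent.

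A procedure maps $Y_1,\dots,Y_n$, and possibly an independent random seed, to a set of laws $\mathfrak U_n$. It is *valid* if $\mathbb P\{Q_N\in\mathfrak U_n\}\ge1-\alpha$ in every model satisfying Assumption 1. Its certificate for a loss $c$ is
$$\mathcal R_n(c)=\sup_{Q\in\mathfrak U_n}Qc .$$
Contexts can be included by treating $(X,Y)$ as the outcome and $\delta_X\otimes Q$ as its law. We assume that the suprema and events below are measurable.

Let $\mathcal L$ be a class of measurable losses $c:\mathcal Y\to[0,1]$, not all zero.

**Assumption 2 (Reference outcome).** There is $o\in\mathcal Y$ with $c(o)=0$ for all $c\in\mathcal L$.

A typical reference outcome is zero forecast error. Assumption 2 is used only for lower bounds, and a lower bound for a subclass applies to the whole class.

## 3 Valid Sets for a Class of Losses

### 3.1 Preliminaries: Penalty Sets and the Benchmark

For a data-dependent function $h\ge0$, the *penalty set* is $\{Q:Qh\le1/\alpha\}$. By the tower property and Markov's inequality, it is valid whenever
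$$\mathbb E\,h(Y_N)\le1. \tag{1}$$

Given a fixed score $s$, let $p(y)=(1+\#\{i\le n:s(Y_i)\ge s(y)\})/N$. The split conformal regions are $\mathcal C_\gamma=\{p>\gamma\}$, and $\mathbb P\{p(Y_N)\le\gamma\}\le\gamma$. For a probability measure $\nu$ on $(0,\alpha)$, the Conformal-DRO set $\mathfrak U^\nu$ is the penalty set of
$$h_\nu(y)=\int\gamma^{-1}\mathbf 1\{p(y)\le\gamma\}\,\nu(d\gamma).$$
Denote its certificate by $\mathcal R_\nu$.

Suppose the latent laws are i.i.d. with mixture $P=\mathbb EQ_1$. The benchmark for one loss is its conditional value-at-risk (Rockafellar and Uryasev, 2000),
$$\rho_P(c)=\max_{Q\le P/\alpha}Qc=\int_0^1\min\{1,P(c>t)/\alpha\}\,dt. \tag{2}$$

No valid certificate converges in probability to a smaller constant. Indeed, if $v<\rho_P(c)$, there are $\beta\in(\alpha,1)$ and $Q\le P/\beta$ with $Qc>v$. Let the latent law be $Q$ with probability $\beta$, and $(P-\beta Q)/(1-\beta)$ otherwise. Validity then forces $\mathbb P\{\mathcal R_n(c)\le v\}\le\alpha/\beta$. Theorem 2 below, applied to one loss, attains the benchmark.

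Write $\rho_n$ for (2) evaluated at the empirical law of $Y_1,\dots,Y_n$.

### 3.2 An Exact Criterion

A *profile* is a continuous nondecreasing function $f:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. It is *attainable* if there are valid procedures and constants $\varepsilon_n\to0$ such that, for all large $n$ and every sample,
$$\mathcal R_n(c)\le f\big(\rho_n(c)+\varepsilon_n\big)\qquad\text{for all }c\in\mathcal L. \tag{3}$$
The *regret* of $\mathcal L$ is the infimum of the $r\ge 0$ for which $f(u)=u+r$ is attainable. Its *ratio* is the infimum of the $\kappa>0$ for which $f(u)=\kappa u$ is attainable.

An *obstruction* is a finite list of weights $a_j>0$, laws $Q_j$ and losses $c_j\in\mathcal L$ such that
$$Q_jc_j>f(\mu c_j)\quad\text{for all }j,\qquad\text{where }\mu=\sum_ja_jQ_j .$$
The *load* $W_f(\mathcal L)$ is the supremum of $\sum_ja_j$ over all obstructions, and is zero if there are none.

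Let $k=\lfloor\alpha N\rfloor$, and assume $k\ge1$. With independent uniform signs $\xi_i$, put
$$\mathrm{Rad}_n=\sup_{y_1,\dots,y_n}\frac1n\,\mathbb E\sup_{c\in\mathcal L}\sum_{i=1}^n\xi_ic(y_i).$$

**Theorem 1 (Attainable guarantees).**

(a) *Suppose Assumption 2 holds and $1<w<\min\{W_f,1/\alpha\}$. There are an i.i.d. model, finitely many $c_j\in\mathcal L$, and $\eta>0$ such that every valid procedure satisfies, for every $n$,*
$$\mathbb P\{\mathcal R_n(c_j)\le f(\rho_P(c_j)+\eta)\text{ for all }j\}\le1/w .$$

(b) *If $W_f\le1$, then $\{Q:Qc\le f(\rho_n(c)+\varepsilon_n)\text{ for all }c\in\mathcal L\}$ is valid, where*
$$\varepsilon_n=\frac{2n\,\mathrm{Rad}_n+\sqrt n+\sqrt{(n\ln N)/2}+2}{k}.$$

*Hence, under Assumption 2 and $\mathrm{Rad}_n\to0$, a profile is attainable if and only if $W_f\le1$.*

The proof is in Appendix A.

## 4 Optimal Ambiguity Sets

### 4.1 The Best Multiplicative Guarantee

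The *total sensitivity* of $\mathcal L$ is
$$S=\sup_\mu\int\sup_{c\in\mathcal L}\frac{c(y)}{\mu c}\,\mu(dy),$$
where $\mu$ ranges over finitely supported measures and $0/0=0$.

When $S<\infty$, we construct a set as follows. Let $T(c)$ be the sum of the $k$ largest of $c(Y_1),\dots,c(Y_n)$. Put $b=\sqrt{2k}$, $\beta=1+1/b$ and $\tau=S/k$. Define
$$G(y)=\sup_{c\in\mathcal L}\frac{c(y)}{T(c)+b},\qquad h(y)=\frac{(G(y)-\beta t)_+}{\alpha(\beta\tau-t)}, \tag{4}$$
where $t$ is the $k$th largest of $G(Y_1),\dots,G(Y_n)$.

**Theorem 2 (Ratio equals total sensitivity).** *If $S<\infty$, the penalty set of (4) is valid and*
$$\mathcal R_n(c)\le S\big(\rho_n(c)+\sqrt{8/k}+3/k\big)\qquad\text{for all }c\in\mathcal L .$$
*Under Assumption 2, the ratio of $\mathcal L$ equals $S$, whether finite or infinite.*

The proof is in Appendix C. Although $G$ is fitted on the calibration sample, no uniform convergence is needed.

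If two nonzero losses are not proportional, their normalized versions differ under some two-point measure, so $S>1$. Under Assumption 2, reuse is therefore free only when all losses are multiples of one loss.

### 4.2 The Best Additive Guarantee

Let $\mathcal A$ be a family of measurable sets. Let $\mathcal L(\mathcal A)$ be the uniform closure of the convex hull of $0$ and the indicators of these sets. The *star number* $\sigma$ is the supremum of the $m$ for which there are points $y_1,\dots,y_m$ and sets $A_1,\dots,A_m\in\mathcal A$ with $y_i\in A_j$ exactly when $i=j$.

For a profile $f$, put
$$\psi_f(u)=\frac{\mathbf 1\{f(u)<1\}}{f(u)},\qquad I(f)=\int_0^\infty\psi_f(u)\,du .$$

**Theorem 3 (Star number).** *Let $f$ be a concave profile.*

(a) *If $\sigma<\infty$ and $\sigma I(f)\le1$, then $f$ is attainable for $\mathcal L(\mathcal A)$.*

(b) *Under the same conditions, the penalty set of*
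$$h(y)=\frac1\alpha\max_{A\in\mathcal A:\ y\in A}\psi_f\!\left(\frac{1+\#\{i\le n:Y_i\in A\}}{\alpha N}\right),\qquad \max\varnothing=0,$$
*is valid. It satisfies the inequality in (3) with $\varepsilon_n=1/(\alpha N)$ for every loss whose sets $\{c>t\}$, $0\le t<1$, belong to $\mathcal A\cup\{\varnothing\}$.*

(c) *Under Assumption 2, the regret of $\mathcal L(\mathcal A)$ lies in $[1-1/\sigma,\ e^{-1/\sigma}]$. In particular, it equals one if $\sigma=\infty$. The lower bound already holds for the indicators.*

The proof is in Appendix D. Section 5 shows that both endpoints occur.

### 4.3 The Minimax Conformal Geometry

Let $\mathcal L^\uparrow$ consist of all $[0,1]$-valued nondecreasing functions of the score. These are the losses to which a conformal path is adapted.

For a budget of $K$ levels, put $g=1+1/K$ and $r_K=g^{-K}$. Define $\nu_K=\sum_{j=1}^Kw_j\delta_{\gamma_j}$ by
$$\gamma_j=\alpha r_K(g^j-1),\qquad w_j=\frac{1-g^{-j}}K+(1-r_K)\mathbf 1\{j=K\}. \tag{5}$$
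For example, $\nu_1=\delta_{\alpha/2}$ and $\nu_2=\frac16\delta_{2\alpha/9}+\frac56\delta_{5\alpha/9}$.

We also define a randomized set. Let $\lambda\approx2.163$ attain
$$r^\star=\max_{\lambda>0}\left\{\frac{\ln(1+\lambda)}\lambda-\frac1{1+\lambda}\right\}=0.2162\ldots \tag{6}$$
Put $\ell=\ln(1+\lambda)/\lambda$. Draw $R\in[0,\ell]$ independently, with distribution function
$$\phi(r)=\frac{1+\lambda}{\lambda}(1-e^{-\lambda r}).$$
The randomized set is $\mathfrak B(R)$, where
$$\mathfrak B(r)=\{Q:Q(p\le\gamma)\le\gamma/\alpha+r\text{ for all }\gamma>0\}.$$

**Theorem 4 (Universal geometries).** *The sets $\mathfrak U^{\nu_K}$ and $\mathfrak B(R)$ are valid, and $\mathbb ER=r^\star$. With $r=r_K$ and $r=R$ respectively, their certificates satisfy, for every sample,*
$$\mathcal R_n(c)\le\inf_\nu\mathcal R_\nu(c)+r\qquad\text{for all measurable }c:\mathcal Y\to[0,1],$$
$$\mathcal R_n(c)\le\rho_n(c)+\frac1{\alpha N}+r\qquad\text{for all }c\in\mathcal L^\uparrow .$$

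The proof is in Appendix E. Minimizing the first bound over decisions shows that the fixed rule (5) is within $r_K$ of the jointly optimized value of Zhang and Zhu on the same sample.

The constants in Theorem 4 cannot be improved at any mixture with a continuous score distribution. Define
$$\mathrm{Reg}_n=\sup_{c\in\mathcal L^\uparrow}\big(\mathcal R_n(c)-\rho_P(c)\big)_+ .$$

**Theorem 5 (Matching lower bounds).** *Let the outcomes be i.i.d. from any $P$ under which the score has no atoms. The following hold for every $n$ and $r\in(0,1)$.*

(a) *Every valid procedure has $\mathbb P\{\mathrm{Reg}_n<r\}\le\max\{\alpha,1/\ln(1/r)\}$.*

(b) *If $\alpha\le1/2$, every valid procedure has $\mathbb E\,\mathrm{Reg}_n\ge r^\star$.*

(c) *Suppose a penalty satisfies (1), vanishes somewhere, and takes at most $K$ positive values. However it depends on the data, its penalty set has*
$$\mathbb P\{\mathrm{Reg}_n<r\}\le\frac1{K(r^{-1/K}-1)} .$$

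The proof is in Appendix F. The bounds in (a) and (c) are below one exactly when $r<1/e$ and $r<r_K$, respectively.

By (2) and the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb E\sup_{c\in\mathcal L^\uparrow}|\rho_n(c)-\rho_P(c)|=O(1/(\alpha\sqrt n))$. Since $r_K\to1/e$, Theorem 4 matches all three constants as $n\to\infty$.

## 5 Examples

The table gives exact prices, derived in Appendix G. The first two rows report the worst class of each kind.

| Loss class | Regret | Ratio |
|---|---|---|
| $M$ arbitrary losses | $1-1/M$ | $M$ |
| $M$ nondecreasing functions of one score | $(1-1/M)^M$ | $M$ |
| All nondecreasing losses on $[0,1]$ | $1/e$ | $\infty$ |
| $z^\top y$, with $z$ in the simplex and $y\in[0,1]^d$ | $1-1/d$ | $d$ |
| Separable quasi-convex losses on $[-1,1]^d$ | $e^{-1/(2d)}$ | $\infty$ |
| Indicators of upper quadrants in $[0,1]^2$ | $1$ | $\infty$ |

The separable class consists of the sums $\sum_jc_j(y_j)$ with each $c_j\ge0$ quasi-convex and $\sum_j\sup c_j\le1$. It contains the rescaled $d$-product newsvendor costs.

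The last class has VC dimension two, so reuse is asymptotically free for a fixed law. For latent laws, its regret equals that of the set of all distributions.

## 6 Conclusion

A latent-law ambiguity set certifies all losses at once, but sharing it has a cost that more data cannot remove. Total sensitivity gives the multiplicative cost, and the star number controls the additive cost for mixtures of indicators. Along one conformal path, both the cost and the optimal geometry are explicit. We have not optimized the vanishing terms $\varepsilon_n$ or studied the computation of (4) for general classes.

## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Bergemann, D. and Schlag, K. (2008). Pricing without priors. *Journal of the European Economic Association* 6.

Blackwell, D. and Dubins, L. (1963). A converse to the dominated convergence theorem. *Illinois Journal of Mathematics* 7.

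Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Gupta, V. (2019). Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Science* 65.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research* 16.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101.

Langberg, M. and Schulman, L. (2010). Universal ε-approximators for integrals. *SODA*.

Meilijson, I. and Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16.

Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*.

Ramdas, A. and Manole, T. (2026). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. *Statistical Science*.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.

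Van Parys, B., Mohajerin Esfahani, P. and Kuhn, D. (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Science* 67.

Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. *Annals of Statistics* 49.

Wang, T. and Dobriban, E. (2026). Optimal decision-making based on prediction sets. arXiv:2602.00989.

Zhang, L. and Zhu, S. (2026). Conformal-DRO: Distributionally robust optimization with conformalized ambiguity set. arXiv:2609.11073.

Zheng, M., Zhou, W. and Zhu, S. (2026). Conformal inference for latent variables. arXiv:2608.03607.

# Supplementary Materials

## A Proof of Theorem 1

**Step 1: An obstruction defeats every procedure.** Scaling down all weights preserves an obstruction, so we may choose one with total weight $w$. Let each latent law independently equal its $j$th law with probability $\alpha a_j$, and $\delta_o$ with probability $1-\alpha w$. Then
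$$\rho_P(c_j)\le Pc_j/\alpha=\mu c_j .$$
By continuity, there is $\eta>0$ with $Q_jc_j>f(\rho_P(c_j)+\eta)$ for every $j$.

On the event $E$ in (a), the set excludes every law in the obstruction. The future law is independent of $E$, so validity gives $\alpha w\,\mathbb P(E)\le\alpha$. This proves (a). If $f$ were attainable, the convergence $\rho_n(c_j)\to\rho_P(c_j)$ would give $\mathbb P(E)\to1$, a contradiction.

**Step 2: Few latent laws violate the profile.** Now assume $W_f\le1$. No obstruction has total weight one, since by continuity its weights could be increased slightly.

Let $m(c)$ be the average of the $k$ largest of $Q_1c,\dots,Q_Nc$. Call an index $i$ *exposed* if $Q_ic>f(m(c))$ for some $c\in\mathcal L$. The average $\mu$ of any $k$ of the laws satisfies $\mu c\le m(c)$. Thus $k$ exposed indices, with weights $1/k$, would form an obstruction of weight one. At most $k-1$ indices are therefore exposed, and exchangeability gives
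$$\mathbb P\{N\text{ is exposed}\}\le(k-1)/N\le\alpha-1/N .$$

**Step 3: Comparison with the data.** We first note that
$$T(c)\le k\rho_n(c)+1. \tag{7}$$
If $k\ge\alpha n$, the uniform law on the $k$ observations with largest loss is feasible in (2). If $k<\alpha n$, weights $1/(\alpha n)$ on those observations extend to a feasible law, and $T(c)\le\alpha n\rho_n(c)\le(k+1)\rho_n(c)$. Both cases give (7).

Define
$$\Delta=\sup_{c\in\mathcal L,\ t\in[0,1]}\sum_{i\le n}\big[Q_i(c-t)_+-(c(Y_i)-t)_+\big].$$
For each $t\in[0,1]$,
$$k\,m(c)\le kt+\sum_{i\le N}Q_i(c-t)_+\le kt+\sum_{i\le n}(c(Y_i)-t)_++1+\Delta .$$
Take $t$ to be the $k$th largest observed loss. By (7), $m(c)\le\rho_n(c)+(2+\Delta)/k$.

Condition on the latent laws. Symmetrization and contraction (Boucheron et al., 2013, Chapter 11) give
$$\mathbb E\Delta\le2\,\mathbb E\sup_{c,t}\sum_{i\le n}\xi_i(c(Y_i)-t)\le2n\,\mathrm{Rad}_n+\sqrt n .$$
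Each outcome changes $\Delta$ by at most one, so $\mathbb P\{\Delta>\mathbb E\Delta+v\}\le e^{-2v^2/n}$. Hence, with probability at least $1-1/N$, we have $m(c)\le\rho_n(c)+\varepsilon_n$ for all $c$. If in addition $N$ is not exposed, then $Q_N$ lies in the set. This proves (b). ∎

## B Three Lemmas

**Lemma 1 (Dilution).** *Suppose Assumption 2 holds. Let $\mu=\sum_jm_j\delta_{y_j}$ be a finite sum with $m_j>0$, and let $c_j\in\mathcal L$ satisfy $f(\mu c_j)<c_j(y_j)$. Then*
$$W_f\ge\sum_j\frac{m_jc_j(y_j)}{f(\mu c_j)} .$$

*Proof.* Choose $q_j\in(f(\mu c_j)/c_j(y_j),1]$. Set $Q_j=q_j\delta_{y_j}+(1-q_j)\delta_o$ and $a_j=m_j/q_j$. The measure $\sum_ja_jQ_j$ differs from $\mu$ only at $o$, so this is an obstruction. Let each $q_j$ decrease to its lower limit. ∎

**Lemma 2 (Convex hulls).** *Let $f$ be concave. In an obstruction for the uniformly closed convex hull of $\mathcal L\cup\{0\}$, each loss can be replaced by a member of $\mathcal L$, without changing the weights or laws.*

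*Proof.* By continuity, we may take $c_j$ to be a finite convex combination $\sum_l\theta_lc'_l$. Concavity gives
$$\sum_l\theta_lQ_jc'_l>f(\mu c_j)\ge\sum_l\theta_lf(\mu c'_l).$$
So $Q_jc'_l>f(\mu c'_l)$ for some $l$, and this $c'_l$ is nonzero. ∎

**Lemma 3 (Covering).** *Let $\mu$ be a finite measure, let $A_1,\dots,A_m\in\mathcal A$ have positive measure, and let $\psi\ge0$ be nonincreasing. If $\sigma<\infty$, then*
$$\int\max_j\big[\mathbf 1_{A_j}\,\psi(\mu(A_j))\big]\,d\mu\le\sigma\int_0^\infty\psi .$$

*Proof.* For $v>0$, let $u_v$ be the length of the interval $\{u>0:\psi(u)>v\}$. The integrand exceeds $v$ on a union of sets $A_j$, each of measure at most $u_v$. Delete redundant sets until each remaining set has a point that lies in no other. At most $\sigma$ sets remain, so the union has measure at most $\sigma u_v$. Integrate over $v$, using $\int u_v\,dv=\int\psi$. ∎

## C Proof of Theorem 2

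**Step 1: A symmetric score.** Define $T^+$ and $G^+$ in the same way as $T$ and $G$, using all $N$ outcomes. Since $T\le T^+\le T+1$,
$$G^+\le G\le\beta G^+. \tag{8}$$
For a set $B$ of $k$ indices, put $\mu=\sum_{i\in B}\delta_{Y_i}$. Then $\mu c\le T^+(c)$ and $\mu c\le k$, so
$$\sum_{i\in B}G^+(Y_i)\le\frac k{k+b}\sum_{i\in B}\sup_c\frac{c(Y_i)}{\mu c}<S=k\tau. \tag{9}$$
The same argument applies to $G$ on the first $n$ outcomes. It gives $t<\tau$, so (4) is well defined.

**Step 2: Validity.** Let $t^+$ be the $(k+1)$th largest of $G^+(Y_1),\dots,G^+(Y_N)$. By (9), $t^+<\tau$, and the variables
$$E_i=\frac{(G^+(Y_i)-t^+)_+}{\tau-t^+}$$
have sum at most $k$. They are exchangeable, so $\mathbb EE_N\le k/N\le\alpha$.

It remains to show $\alpha h(Y_N)\le E_N$. We may assume $G(Y_N)>\beta t$, so that $G^+(Y_N)>t$ by (8). Let $t'$ be the $k$th largest of $G^+(Y_1),\dots,G^+(Y_n)$. By (8), $t/\beta\le t'\le t$. Since $G^+(Y_N)>t'$, we have $t^+=t'$. Therefore
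$$E_N\ge\frac{G(Y_N)/\beta-t}{\tau-t/\beta}=\alpha h(Y_N).$$
This proves (1).

**Step 3: The certificate.** Every $Q$ in the penalty set satisfies
$$QG\le\beta t+(\beta\tau-t)\le(1+2/b)\tau .$$
Since $c\le(T(c)+b)G$, inequality (7) and $T(c)\le k$ give
$$Qc\le S\Big(1+\frac2b\Big)\frac{T(c)+b}k\le S\Big(\rho_n(c)+\frac2b+\frac bk+\frac3k\Big).$$
Finally, $2/b+b/k=\sqrt{8/k}$.

**Step 4: The lower bound.** Let $f(u)=\kappa u$ and $\mu=\sum_jm_j\delta_{y_j}$. Discard points at which all losses vanish. At each remaining point, choose $c_j$ with $c_j(y_j)>0$ that nearly maximizes $c(y_j)/\mu c$.

After multiplying $\mu$ by a small constant, we have $\kappa\,\mu c_j<c_j(y_j)$ for all $j$. The bound in Lemma 1 is unchanged by this scaling. Hence $W_f\ge S/\kappa$, and Theorem 1(a) excludes every $\kappa<S$. ∎

## D Proof of Theorem 3

**Step 1: Part (a).** By Lemma 2, it suffices to consider obstructions with $c_j=\mathbf 1_{A_j}$. The inequality $Q_j(A_j)>f(\mu(A_j))$ implies $\mu(A_j)>0$ and $Q_j(A_j)\psi_f(\mu(A_j))>1$. By Lemma 3,
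$$\sum_ja_j\le\int\max_j\big[\mathbf 1_{A_j}\psi_f(\mu(A_j))\big]\,d\mu\le\sigma I(f). \tag{10}$$
The VC dimension of $\mathcal A$ is at most $\sigma$, and closed convex hulls preserve Rademacher complexity. Thus $\mathrm{Rad}_n\to0$, and Theorem 1(b) applies.

**Step 2: Part (b).** Let $\mu=(\alpha N)^{-1}\sum_{i\le N}\delta_{Y_i}$ and $H_i=\max_{A\ni Y_i}\psi_f(\mu(A))$. The $H_i$ are exchangeable, and $h(Y_N)=H_N/\alpha$. Choose a maximizing set for each $i$ that lies in some set, and apply Lemma 3. This gives $(\alpha N)^{-1}\sum_iH_i\le1$, which proves (1).

Let $Q$ belong to the penalty set, and let $A\in\mathcal A$ contain $n_A$ calibration points. On $A$, we have $\alpha h\ge\psi_f((1+n_A)/(\alpha N))$. Hence $Q(A)\le f((1+n_A)/(\alpha N))$. Moreover, $I(f)\le1$ forces $f(1)\ge1$. Therefore
$$Q(A)\le f\Big(\min\Big\{1,\frac{n_A}{\alpha n}\Big\}+\frac1{\alpha N}\Big).$$
Take $A=\{c>t\}$ and integrate over $t\in[0,1]$. Jensen's inequality and (2) give the claim.

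**Step 3: Part (c).** For $f(u)=u+r$ with $0<r<1$, we have $I(f)=\ln(1/r)$. Part (a) gives the upper bound for finite $\sigma$, and regret one is always attainable.

For the lower bound, put mass $u<1-r$ on each point of a star of size $m$. Lemma 1 gives $W_f\ge mu/(u+r)$. Letting $u\uparrow1-r$ and maximizing over $m$ yields $W_f\ge\sigma(1-r)$. Now apply Theorem 1(a). ∎

## E Proof of Theorem 4

**Step 1: Certificates over $\mathfrak B(r)$.** Put $p_t=\max\{p(y):c(y)>t\}$, with $p_t=0$ if this set is empty. Since $\sup_{\mathcal C_\gamma}c>t$ exactly when $\gamma<p_t$,
$$B(c):=\frac1\alpha\int_0^\alpha\sup_{\mathcal C_\gamma}c\;d\gamma=\int_0^1\min\{1,p_t/\alpha\}\,dt .$$
Every $Q\in\mathfrak B(r)$ has $Q(c>t)\le\min\{1,p_t/\alpha\}+r$. Hence $Qc\le B(c)+r$.

There are finitely many distinct regions $\mathcal C_\gamma$, and each contains a calibration point of lowest score. Choose a near-maximizer $y_\gamma$ of $c$ in each. Let $Q$ be the law of $y_V$, where $V$ is uniform on $(0,\alpha)$. Then
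$$Q(p\le\gamma)\le\mathbb P\{V<\gamma\}\le\gamma/\alpha,$$
so $Q\in\mathfrak U^\nu$ for every $\nu$. Thus $B(c)\le\inf_\nu\mathcal R_\nu(c)$.

If $c\in\mathcal L^\uparrow$, then $Np_t\le1+\#\{i\le n:c(Y_i)>t\}$. By (2), $B(c)\le\rho_n(c)+1/(\alpha N)$. Both certificate bounds therefore hold for any subset of $\mathfrak B(r)$.

**Step 2: The $K$-level rule.** Since $\sum_{j=1}^Kg^{-j}=K(1-r_K)$, the weights in (5) sum to one. Thus $\mathfrak U^{\nu_K}$ is valid. Moreover,
$$\frac{\alpha w_j}{\gamma_j}=\frac{g^{-(j-1)}-g^{-j}}{r_K}+\mathbf 1\{j=K\}.$$
Put $\gamma_0=0$. On $\{p\le\gamma_j\}$, the sum telescopes to give
$$\alpha h_{\nu_K}\ge\frac1{r_Kg^{j-1}}=\frac1{r_K+\gamma_{j-1}/\alpha}.$$
For $\gamma\in(\gamma_{j-1},\gamma_j]$, every $Q\in\mathfrak U^{\nu_K}$ therefore satisfies $Q(p\le\gamma)\le r_K+\gamma/\alpha$. For $\gamma>\gamma_K=\alpha(1-r_K)$, this inequality is trivial. Hence $\mathfrak U^{\nu_K}\subseteq\mathfrak B(r_K)$.

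**Step 3: The mean radius.** The objective in (6) is positive and tends to zero at both ends, so it has a maximizer. The first-order condition reads $r^\star=\lambda/(1+\lambda)^2$. Consequently,
$$\int_0^\ell\phi=\frac{1+\lambda}\lambda\,r^\star=\frac1{1+\lambda},\qquad\mathbb ER=\ell-\frac1{1+\lambda}=r^\star. \tag{11}$$

**Step 4: Validity of the randomized set.** Define
$$u(r)=\frac{e^{\lambda r}-1}\lambda-r=\frac{\phi(r)}{\phi'(r)}-r,\qquad0\le r\le\ell. \tag{12}$$
This function increases from $0$ to $1-\ell$. Set $\psi(u(r))=\phi'(r)$ on that range, $\psi(u)=\phi(1-u)$ on $[1-\ell,1]$, and $\psi=0$ beyond. Since $\phi'(\ell)=\phi(\ell)=1$, the function $\psi$ is continuous and nonincreasing. From $\phi'u'=\lambda\phi$ and (11),
$$\int_0^\infty\psi=(\lambda+1)\int_0^\ell\phi=1 .$$

Extend $\phi$ to $\mathbb R$ as a distribution function. We claim that
$$\phi(q-u)\le q\,\psi(u)\qquad\text{for }q\in[0,1],\ u\ge0. \tag{13}$$
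Only the case $q>u$ needs proof.

If $u=u(r)$, the tangent to $\phi$ at $r$ is $v\mapsto\psi(u)(v+u)$. Concavity of $\phi$ on $[0,\infty)$ then gives (13).

If $1-\ell\le u<1$, the derivative of $\phi(v)/(v+u)$ on $[0,\ell]$ has the sign of $u-u(v)\ge0$. Comparing $v=q-u$ with $v=1-u$ gives (13).

Given the data and $Q_N$, the probability that $Q_N\notin\mathfrak B(R)$ equals
$$\sup_\gamma\phi\big(Q_N(p\le\gamma)-\gamma/\alpha\big)\le\sup_\gamma Q_N(p\le\gamma)\,\psi(\gamma/\alpha)\le Q_N\big[\psi(p/\alpha)\big].$$
The last term has expectation $\mathbb E\,\psi(p(Y_N)/\alpha)\le\int_0^1\psi(v/\alpha)\,dv=\alpha$. ∎

## F Proof of Theorem 5

**Step 1: Latent models with mixture $P$.** Put $U(y)=P\{s\ge s(y)\}/\alpha$. Under $P$, this variable is uniform on $(0,1/\alpha)$. For $0\le u\le1$, the loss $c_u=\mathbf 1\{U\le u\}$ belongs to $\mathcal L^\uparrow$ and has $\rho_P(c_u)=u$. Let $P_u$ be the conditional law given $U=u$.

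Take $u_0\in(0,1]$ and a measurable $q:(0,u_0)\to(0,1]$ with $\alpha\int_0^{u_0}du/q(u)\le1$. Put $P'=P(\cdot\mid U\ge u_0)$. Draw the latent law
$$Q^{u}=q(u)P_u+(1-q(u))P'$$
with probability $\alpha\,du/q(u)$, and draw $P'$ with the remaining probability. The mixture is
$$\alpha\int_0^{u_0}P_u\,du+(1-\alpha u_0)P'=P .$$
Thus all these i.i.d. models give the data the same distribution.

For almost every $u$, we have $Q^{u}c_u\ge q(u)$. So $Q^{u}$ is excluded whenever $\mathrm{Reg}_n<q(u)-u$, and validity implies
$$\int_0^{u_0}\frac{\mathbb P\{\mathrm{Reg}_n<q(u)-u\}}{q(u)}\,du\le1. \tag{14}$$

**Step 2: Part (a).** If $r\ge e^{-1/\alpha}$, take $u_0=1-r$ and $q(u)=u+r$. Then (14) reads $\mathbb P\{\mathrm{Reg}_n<r\}\ln(1/r)\le1$. For smaller $r$, monotonicity gives the bound $\alpha$.

**Step 3: Part (b).** Take $u_0=1$. With $u(\cdot)$ as in (12), set $q(u(r))=u(r)+r$ for $0<r<\ell$, and set $q=1$ on $[1-\ell,1)$. On the first piece, $du/q=\lambda\,dr$. The mass condition holds because, by (11),
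$$\int_0^1\frac{du}{q(u)}=(1+\lambda)\ell=1+\frac{\lambda}{1+\lambda}<2\le\frac1\alpha .$$
Substitute $r=1-u$ on the second piece. Then (14) becomes
$$(1+\lambda)\int_0^\ell\mathbb P\{\mathrm{Reg}_n<r\}\,dr\le1 .$$
Hence $\mathbb E\,\mathrm{Reg}_n\ge\ell-1/(1+\lambda)=r^\star$.

**Step 4: Part (c).** Fix a realization with $\mathrm{Reg}_n<r$, and choose $y_0$ with $h(y_0)=0$. Put $v(y)=1/(\alpha h(y))$, which takes at most $K$ finite values.

The law with mass $\min\{1,v(y)\}$ at $y$ and the rest at $y_0$ belongs to the penalty set. Testing it on $c_{U(y)}$ shows that
$$v(y)\le U(y)+r\qquad\text{whenever }U(y)<1-r .$$
Since $U$ takes arbitrarily small values, some value of $v$ is at most $r$.

List the values of $v$ in $(r,1)$ as $b_1<\dots<b_{m-1}$, where $m\le K$. Put $b_0=r$ and $b_m=1$. If $U+r\in[b_{j-1},b_j)$, then $v\le b_{j-1}$. Therefore
$$Ph\ge\sum_{j=1}^m\Big(\frac{b_j}{b_{j-1}}-1\Big)\ge K(r^{-1/K}-1).$$
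The last step is the arithmetic–geometric mean inequality, after adding $K-m$ ratios equal to one. By (1), $\mathbb E[Ph]\le1$, and Markov's inequality completes the proof. ∎

## G Derivation of the Examples

Throughout, $f(u)=u+r$. Each lower bound uses a subclass that satisfies Assumption 2.

**$M$ arbitrary losses.** Merge the members of an obstruction that share a loss, by adding their weights and taking the weighted average of their laws. At most $M$ members remain. Each satisfies $Q_jc_j>r+a_jQ_jc_j$, so $a_j<1-r$. Thus $W_f\le M(1-r)$, and Theorem 1(b) gives the upper bound on regret. Bounding a maximum by a sum gives $S\le M$. Indicators of $M$ distinct points other than $o$ attain both bounds.

**$M$ losses increasing in one score.** Merge as above, and use Lemma 2 to replace each loss by the indicator of an upper set of the score. These sets are nested. Let their $\mu$-measures be $u_1\le\dots\le u_m<1-r$, where $m\le M$, and put $u_0=0$. The first inequality in (10) gives
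$$\sum_ja_j\le\sum_{j=1}^m\Big(1-\frac{u_{j-1}+r}{u_j+r}\Big)\le M(1-r^{1/M}),$$
again by the arithmetic–geometric mean inequality.

For $M$ strictly nested nonempty sets that avoid $o$, place mass $u_j-u_{j-1}$ at a point of the $j$th successive difference. As $u_j+r\to r^{1-j/M}$, Lemma 1 shows that the bound is sharp. It is at most one exactly when $r\ge(1-1/M)^M$. The same construction gives $S\ge\sum_j(1-u_{j-1}/u_j)$, which can be made arbitrarily close to $M$.

**All nondecreasing losses.** Upper sets have star number one, so Theorem 3 gives regret at most $1/e$. Letting $M\to\infty$ in the preceding example gives both lower bounds.

**Linear costs.** The class is the convex hull of the $d$ coordinate functions. By Lemma 2, $W_f\le d(1-r)$. On the support of $\mu$, each normalized cost is at most the largest normalized coordinate, so $S\le d$. The points $e_1,\dots,e_d$, with $o=0$, attain both bounds.

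**Separable quasi-convex losses.** These lie in $\mathcal L(\mathcal A)$, where $\mathcal A$ consists of the sets $\{y_j\notin J\}$ with $J$ an interval. Each point of a star is the unique maximum or unique minimum in some coordinate. Hence $\sigma\le2d$, and the regret is at most $e^{-1/(2d)}$.

Conversely, take $o=0$ and use the $2d$ chains $\{\pm y_j\ge t\}$, $t>0$. Place the nested construction on each of the $2d$ half-axes. No set in one chain contains points placed for another, so Lemma 1 gives
$$W_f\ge2dM(1-r^{1/M})\longrightarrow2d\ln(1/r)\qquad\text{as }M\to\infty .$$
This proves the lower bound. Arbitrarily long chains also give $S=\infty$.

**Quadrants.** Take $o=0$. Finitely many points on the antidiagonal form a star with the quadrants based at those points. Hence $\sigma=\infty$ and $S=\infty$. ∎
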